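# Controlling Random Delegations in Liquid Democracy: A Sharp log log n Law for Monotone Binary Unraveling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outsider can attack a liquid democracy by redirecting delegation arcs, and finding a cheapest attack is NP-hard. We ask how large a cheapest attack is when each of $n$ voters either votes or delegates to $d$ uniformly random earlier voters. Suppose that unraveling is unanimous and monotone and treats the candidates separately, and that every ballot has positive probability. Apart from degenerate and boundary cases, the answer is then bounded, $\Theta(\log\log n)$, or $\Omega(n)$. Our main result determines the middle regime exactly for binary ballots. Its cost is $(1+o(1))\ln\ln n/\ln(1+1/\rho)$, where $\rho$ is the expected number of pivotal arcs per voter at an unstable fixed point, and a polynomial-time algorithm attains this cost. We also show that, with $d\ge2$ and low turnout, the approval and GreedyMRC unraveling functions let boundedly many redirections elect a candidate approved by one active voter.

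## 1 Introduction

A voter in a liquid democracy may cast a ballot or name delegates. If she names several, an *unraveling function* combines their ballots into hers. Delegates may themselves delegate, so one arc can affect many votes.

Alouf-Heffetz, Inamdar, Jain, More, and Talmon [1] introduced Constructive Control by Redirecting Arcs (CCRA), in which a controller redirects arcs to elect a preferred candidate. They proved it NP-hard for three unraveling functions. They closed by asking about other functions and voting rules, and about whether such control is feasible in practice. Hardness does not settle the last question, because it says nothing about how many redirections a typical election can absorb.

We study this number in the uniform delegation model of Gölz, Kahng, Mackenzie, and Procaccia [9]. The three functions of [1] turn out to behave very differently. Under the union function, a trailing candidate needs linearly many redirections. Under the approval function with three delegates and turnout below $1/9$, boundedly many redirections elect a candidate who is the sole choice of one active voter and is approved by no other. GreedyMRC has the same weakness at lower turnout.

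Our main result concerns a third regime. Some targets can be reached only by holding the electorate near an unstable balance, for example by keeping two strong rivals tied. Chance fluctuations among the first $t$ voters amount to about $\sqrt t$ votes, and delegation amplifies them, so one might expect a polynomial cost. For monotone unraveling of binary ballots, we prove that the cost is

$$(1+o(1))\,\frac{\ln\ln n}{\ln(1+1/\rho)},$$

where $\rho>1$ measures the instability.

Informally, an arc at voter $s$ moves a suitably normalized outcome by about $s^{-\rho}$. There are about $s$ such arcs, and we show that their effects are evenly spread. The best of them therefore reduces an error $s^{-\rho}$ to about $s^{-\rho-1}$. Each redirection multiplies the number of correct digits by $1+1/\rho$, and no controller can do better.

## 2 Related Work

Control and bribery in liquid democracy have been studied through worst-case complexity [1, 2, 5]. Ballots that are functions of several delegates' ballots appear in [7, 16]. Our random graph is that of [9]. That paper proves a $\log\log n$ bound of a different kind, on the largest voting weight, using the power of two choices.

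For direct elections with independent votes, the coalition size needed to change a close outcome is well understood [11, 17]. We ask the corresponding question for delegated votes.

Without a controller, our process is a nonlinear urn. Under mild conditions, such urns converge to each stable fixed point with positive probability and to unstable ones with probability zero [10, 14]. The closest work applies this theory to growing networks: see Antunović, Mossel, and Rácz [3], and Briend, Devroye, and Lugosi [6]. Tran and Vu [15] show that a few vertices can decide majority dynamics on a dense random graph.

Theorems 1, 3, and 4 below adapt the standard differential equation method [4]. Steering an unstable system by small perturbations is an old idea [13]. Our other borrowed tools are Lindeberg's replacement method, Freedman's inequality [8], and biased Fourier analysis [12]. To our knowledge, the doubly logarithmic regime is new.

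## 3 Control by Redirecting Random Arcs

### 3.1 Liquid Democracy and Typical-Case Control

We keep the controller of [1], who sees the whole instance and may point an arc at any voter. We assume unit costs, and we draw the instance at random. All parameters other than $n$ are fixed.

### 3.2 Formal Model

The model has four components.

- **Unraveling.** There is a finite set $B$ of ballots and a function $\mathcal R:B^d\to B$. It is *unanimous*: $\mathcal R(b,\dots,b)=b$. Each voter may draw her own $\mathcal R$ independently from a fixed distribution, in which case assumptions on $\mathcal R$ apply to every draw. The following functions act on approval ballots, and the first three are from [1].
  - *Union* returns the union of the ballots.
  - *Approval* returns the most approved candidates.
  - *GreedyMRC* repeatedly adds the most approved candidates and deletes the ballots that they cover.
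  - *Majority* returns the candidates approved by more than $d/2$ delegates.

  For approval and GreedyMRC, ballots are nonempty.
- **Delegation graph.** Voter $1$ is active. Each voter $t=2,\dots,n$ is independently active with probability $p\in(0,1)$, the *turnout*. Active voters draw independent ballots from a distribution $\mu$. A passive voter $t$ draws $d$ delegates uniformly, with replacement, from $\{1,\dots,t-1\}$.
- **Target.** Let $\Delta$ be the simplex of distributions on $B$. Let $b_t$ be the unraveled ballot of voter $t$, and let $X_t\in\Delta$ be the empirical distribution of $b_1,\dots,b_t$. A target is a nonempty, relatively open set $U\subseteq\Delta$. In CCRA with approval voting, $U$ consists of the profiles in which $c^\star$ is the unique winner.
- **Controller.** The controller may change the heads of arcs, provided that the graph stays acyclic.

> **Random CCRA**
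>
> **Input:** A random delegation graph as above, with its ballots and unraveling functions.
>
> **Question:** What is the least number $\mathrm{OPT}$ of redirections after which $X_n\in U$?

For $x\in\Delta$, let $G(x)$ be $p\mu$ plus $1-p$ times the law of $\mathcal R$ applied to $d$ independent samples from $x$. Let $\Phi_a$ be the time-$a$ flow of $\dot x=G(x)-x$. Its *attractor* is $\mathcal A=\bigcap_{a\ge0}\Phi_a(\Delta)$.

"With high probability" (w.h.p.) means with probability tending to $1$. We call $\mathrm{OPT}$ *bounded* if $\Pr[\mathrm{OPT}>k]\le Ce^{-ck}+o(1)$ for every $k$. Positive constants $c,C$ may change from line to line.

**Example 1.** Take majority unraveling with $d=3$ and $p=1/5$. Each active voter approves one of two rivals, chosen by a fair coin. Independently, she approves $c^\star$ with probability $q\in(0,1)$. Put $q_0=\frac12-\frac1{3\sqrt6}\approx0.364$. The cost of electing $c^\star$ under approval voting is

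- $\Omega(n)$ if $q<q_0$;
- $(1+o(1))\ln\ln n/\ln(11/6)$ if $q_0<q<1/2$;
- bounded if $q>1/2$.

We verify this in Section 5.3. Table 1 lists the general results.

| Setting | Condition | OPT |
|---|---|---|
| Any $\mathcal R$ | $\overline U\cap\mathcal A=\emptyset$ | $\Omega(n)$ (Thm 1) |
| Any $\mathcal R$, $\mu$ of full support | $U\cap\mathcal A\ne\emptyset$ | $O(n^{1-c})$ (Thm 3) |
| Any $\mathcal R$, $\mu$ of full support | $U$ contains an asymptotically stable fixed point | bounded (Thm 3) |
| Approval or GreedyMRC, $d\ge2$ | low turnout, one active ballot $\{c^\star\}$ | bounded (Thm 4) |
| Monotone, binary, full support | $\overline U$ strictly between the neighbors of a fixed point of slope $\rho>1$ | $\sim\frac{\ln\ln n}{\ln(1+1/\rho)}$ (Thms 2, 5) |

*Table 1: The cost of control in random delegation graphs.*

**Remark 1.** A *plan* $P$ is a finite set of arcs $(t,i)$ with $1\le i\le d$, each labeled by a ballot. If voter $t$ is passive, she uses the label in place of her $i$-th delegate's ballot.

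Any $k$ redirections give the same ballots as a plan of size $k$: label each arc by the final ballot of its new head. Conversely, a plan can be carried out by pointing its arcs at active voters who hold the labels. W.h.p. such voters exist for all labels in the support of $\mu$. We therefore work with plans, writing $X_t(P)$ when needed.

Let $\mathcal F_t$ record the random choices of the first $t$ voters. For a fixed plan with no arc at voter $t+1$, the law of $b_{t+1}$ given $\mathcal F_t$ is $G(X_t)$.

## 4 Resistance Results

We first identify targets that are expensive for any unraveling function.

**Theorem 1.** *If $\overline U\cap\mathcal A=\emptyset$, then w.h.p. $\mathrm{OPT}=\Omega(n)$.*

*Proof.* We use the following standard estimate.

**Lemma 1.** *Fix the first $t$ ballots and a plan with $k$ arcs at voters in $(t,At]$. With probability at least $1-Ce^{-c\varepsilon^2t}$,*
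$$\|X_u-\Phi_{\ln(u/t)}(X_t)\|\le CA^C\big(\varepsilon+(k+1)/t\big)\qquad(t\le u\le At).$$

*Proof.* The difference $X_{u+1}-X_u$ equals $(G(X_u)-X_u)/(u+1)$ plus a martingale increment of size $O(1/u)$. At most $k$ steps have an additional error $O(1/t)$. The flow satisfies the same recursion with errors $O(u^{-2})$. By Azuma's maximal inequality, the martingale stays within $\varepsilon$ of zero with the stated probability. The discrete Gronwall inequality gives the claim. ∎

By compactness, some $\Phi_a(\Delta)$ has positive distance from $\overline U$. Apply Lemma 1 with $t=\lfloor e^{-a}n\rfloor$ and a small constant $\varepsilon$. For all small $\beta$, a fixed plan with at most $\beta n$ arcs succeeds with probability at most $Ce^{-cn}$, where $c$ does not depend on $\beta$. There are $e^{O(\beta\ln(1/\beta))n}$ such plans, so a union bound finishes the proof. ∎

**Corollary 1.** *Consider approval voting with the union function, including the case $d=1$. If some candidate has a higher approval probability under $\mu$ than $c^\star$, then electing $c^\star$ costs $\Omega(n)$ w.h.p.*

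*Proof.* Under the flow, the score $y$ of a candidate with approval probability $q$ satisfies $\dot y=pq+(1-p)(1-(1-y)^d)-y$. For $q>0$, concavity gives a unique, globally attracting zero $y(q)$, which increases strictly with $q$. Take $q$ strictly between the two approval probabilities. On $\mathcal A$, the score of $c^\star$ is at most $y(q)$ and the rival's score is larger. ∎

In the *binary setting*, $B=\{0,1\}$, $\mathcal R$ is monotone, and $0<\mu(1)<1$. We identify a profile with its fraction of ones. Then $G$ is a polynomial with $G(0)>0$ and $G(1)<1$. Let $z$ be a fixed point with $\rho=G'(z)>1$, and let $z_-<z<z_+$ be the adjacent fixed points. Put
$$\kappa=1/\ln(1+1/\rho).$$

**Theorem 2.** *In the binary setting, if $\overline U\subset(z_-,z_+)$, then w.h.p. $\mathrm{OPT}\ge(\kappa-o(1))\ln\ln n$.*

We prepare the proof with several tools, which are used again in Section 5.2. We let the process continue beyond voter $n$.

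**Linearization.** Put $\lambda=\rho-1$ and
$$\varphi(x)=(x-z)\exp\int_z^x\Big(\frac{\lambda}{G(y)-y}-\frac1{y-z}\Big)dy .$$
This is an increasing diffeomorphism from $(z_-,z_+)$ onto $\mathbb R$. It satisfies $\varphi(z)=0$, $\varphi'(z)=1$, and $\varphi'(x)(G(x)-x)=\lambda\varphi(x)$.

Fix $\Gamma$ with $|\varphi|<\Gamma$ on $\overline U$, and let $J=\{|\varphi|\le2\Gamma\}$. For large $t$ and $X_t\in J$, Taylor's formula gives
$$(t+1)^{-\lambda}\varphi(X_{t+1})-t^{-\lambda}\varphi(X_t)=\xi_t+O(t^{-\rho-1}),\qquad \xi_t=t^{-\rho}\varphi'(X_t)\big(b_{t+1}-G(X_t)\big).\tag{1}$$
Unless the plan has an arc at voter $t+1$, $\xi_t$ is a martingale increment.

Given a starting time $t_0=t_0(n)\to\infty$, let $\tau(P)$ be the first $t\ge t_0$ with $X_t\notin J$. If $\tau(P)>t_0$, let $Z_t(P)$ be the process $t^{-\lambda}\varphi(X_t)$ stopped at $\tau(P)$, and let $Z_\infty(P)$ be its limit.

**Uniform estimates.** At *scale* $s$, both $A\lesssim A'$ and $A=\tilde O(A')$ mean $|A|\le(\ln s)^CA'$. An event is *overwhelming* if it fails with probability $e^{-\Omega(\ln^3s)}$.

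Let $S_u$ be a martingale that starts at zero, has increments bounded by $a$, and has predictable quadratic variation $V_u$. Freedman's inequality [8] states that
$$\Pr[\exists u:\ |S_u|\ge x,\ V_u\le v]\le2e^{-x^2/(2v+2ax)}.$$
Taking dyadic values of $v$ shows that, overwhelmingly, throughout $s^{O(1)}$ steps,
$$|S_u|\le C(\sqrt{V_u}+a)\ln^3s.\tag{2}$$

Fix at most $t_0^2$ *initial plans* on the first $t_0$ voters, determined by $\mathcal F_{t_0}$. A plan is *admissible* if it extends an initial plan and, for each $s\ge t_0$, at most $\ln s$ of its added arcs lie at voters $\le s$.

Admissible plans have only $e^{O(\ln^2s)}$ restrictions to the first $s^{O(1)}$ voters, and each overwhelming event used below depends only on those voters. Thus w.h.p. all these events hold simultaneously, for all admissible plans and all scales $s\ge t_0$. We call this the *good event*.

**Two plans.** Given plans $P,P'$, let $D_t$ count the voters $\le t$ on whose ballots they disagree. Put $\delta_t=D_t/t$ and $\beta_t=|X_t-z|+|X'_t-z|$.

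At a voter outside both plans, the conditional probability of disagreement is a polynomial in $(X_t+X'_t)/2$, $\delta_t$, and $X_t-X'_t$. It is even in the last variable and vanishes when the last two are zero. Let $h(\delta)$ be its value at $(z,\delta,0)$. Since $|X_t-X'_t|\le\min(\delta_t,\beta_t)$,
$$\Pr[b_{t+1}\ne b'_{t+1}\mid\mathcal F_t]=h(\delta_t)+O(\beta_t\delta_t).\tag{3}$$

Regard an active voter as using a constant function. Let $\alpha_k$ be the expected $z$-biased Fourier weight of a voter's function at level $k$. The noise stability formula [12, Ch. 8] gives $h(\delta)=2\sum_{k\ge1}\alpha_k(1-r^k)$, where $r=1-\delta/(2z(1-z))$. Hence
$$\gamma(\delta):=\frac{h(\delta)}\delta=\frac1{z(1-z)}\sum_{k\ge1}\alpha_k(1+r+\dots+r^{k-1}).$$
We need three properties of $\gamma$.

- By the Margulis–Russo formula, $\gamma(0)=G'(z)=\rho$. This is the expected number of pivotal arcs of a voter.
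- The function $\gamma$ is nonincreasing on $[0,2z(1-z)]$. It is below $1$ at the right endpoint, because active voters' ballots account for part of the total variance $z(1-z)$.
- We have $\gamma\le\rho$ on $[0,4z(1-z)]$. Since $\delta_t\le2\min(z,1-z)+\beta_t\le4z(1-z)+\beta_t$, the probability in (3) is at most $\delta_t(\rho+O(\beta_t))$.

**Lemma 2.** *On the good event, admissible plans have the following properties.*

*(a) If $t\ge t_0$ and $X_v\in J$ for $t\le v<u$, then $|u^{-\lambda}\varphi(X_u)-t^{-\lambda}\varphi(X_t)|\lesssim t^{1/2-\rho}$ at scale $t$. In particular,*
$$|X_t-z|\le C(t/u)^\lambda+\tilde O(t^{-1/2}).\tag{4}$$

*(b) For $t_0\le s\le t\le\min(\tau(P),\tau(P'))$, we have $D_t\lesssim(D_s+1)(t/s)^\rho$ at scale $s$.*

*Proof.* (a) On $[t,2t]$, apply (2) to the martingale in (1), whose variation is $O(t^{1-2\rho})$. The arcs of the plan contribute $O(t^{-\rho}\ln t)$. Then sum over dyadic intervals.

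(b) The claim is trivial for $t>s^{\rho/\lambda}$. Otherwise put $K=\ln^{10}s$. The increment of $\ln(D_v+K)$ is at most $\mathbf 1[b_{v+1}\ne b'_{v+1}]/(D_v+K)$. Outside the plans, this has conditional mean at most $(\rho+O(\beta_v))/v$, and (4) gives $\sum_{s\le v<t}\beta_v/v=O(1)$.

The martingale part has increments at most $1/K$ and variation $O((\ln s)/K)$, so it is $o(1)$ by (2). The arcs of the plans contribute $O((\ln s)/K)$. Therefore $D_t+K\le C(D_s+K)(t/s)^\rho$. ∎

**Lemma 3.** *Let $Y^1,\dots,Y^M$ be martingales on $[t,t']$, where $t'\le s^{O(1)}$, with increments bounded by $\zeta\le1$. Let $\sigma_u^2\le\zeta^2$ be deterministic and sum to $1$. Suppose that the step-$u$ increments of $Y^i$ and $Y^j$ have conditional covariance within $\zeta\sigma_u^2$ of $\sigma_u^2\mathbf 1[i=j]$. Let the first three derivatives of $\psi$ be bounded by $K$, and let $\mathcal N$ be standard normal. Then*
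$$\frac1M\sum_i\psi(Y^i_{t'})-\frac1M\sum_i\mathbb E_{\mathcal N}\,\psi(Y^i_t+\mathcal N)$$
*has conditional mean $O(K\zeta)$ at time $t$, and is overwhelmingly $\tilde O(K\sqrt{\zeta+1/M})$.*

*Proof.* Put $\psi_u(y)=\mathbb E\,\psi\big(y+(\sum_{v\ge u}\sigma_v^2)^{1/2}\mathcal N\big)$, and follow $M^{-1}\sum_i\psi_u(Y^i_u)$. By Taylor's formula, its drift at step $u$ is $O(K\zeta\sigma_u^2)$.

Its random part consists of a linear term and a remainder. By the covariance assumption, the linear term has variance $O(K^2\sigma_u^2(\zeta+1/M))$. The remainder has second moment $O(K^2\zeta^2\sigma_u^2)$. Both are bounded by $O(K\zeta)$. Sum over $u$ and apply (2). ∎

If the hypotheses hold only until a stopping time, we continue the martingales with independent steps $\pm\sigma_u$. The conclusion then describes the original martingales whenever stopping does not occur.

*Proof of Theorem 2.* Take $t_0=\lceil(\ln n)^\kappa\rceil$ and only the empty initial plan. Every plan with at most $\kappa\ln\ln n$ arcs is then admissible, and we consider only such plans. Define the *weight* $\operatorname{wt}(P)=\sum_{(u,i)\in P}\ln u$, and fix a small $\varepsilon>0$.

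**Claim 1.** *W.h.p. every such plan satisfies*
$$(1-2\varepsilon)\lambda\ln\tau(P)\le(1+\varepsilon)\operatorname{wt}(P)+(\rho+1)\ln t_0.$$

*Proof.* Fix $P$. Put $\theta=\min(\varepsilon,1/(20\rho))$ and $t_{j+1}=\lceil t_j^{1+\theta}\rceil$. Let $A_j$ be the event that $|X_t-z|\le t^{-1/2}\ln^Ct$ throughout $[t_j,t_{j+1}]$. By (4), the good event and $\tau(P)\ge T$ together imply $A_j$ whenever $t_{j+1}\le T^{\lambda/(\rho-1/2)}$.

While this inequality holds, $\xi_t$ has conditional variance $z(1-z)t^{-2\rho}(1+O(t_j^{-1/3}))$ outside the plan. Divide (1) by the resulting total standard deviation, which is $\Theta(t_j^{1/2-\rho})$. Lemma 3 applies with $M=1$ and $\zeta=O(t_j^{-1/3})$. At the arcs of $P$ we substitute independent increments, at a total error of $\tilde O(t_j^{-1/2})$.

On $A_j$, the normalized martingale ends in $[-r,r]$, where $r=(t_j/t_{j+1})^{\rho-1/2}\ln^{O(1)}t_j\ge t_j^{-1/20}$. Choose a smooth bump $\psi\ge\mathbf 1_{[-r,r]}$ supported on $[-2r,2r]$. This gives
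$$\Pr[A_j\mid\mathcal F_{t_j}]=O(r+r^{-3}t_j^{-1/3})=O(r)\le(t_j/t_{j+1})^{(1-\varepsilon)(\rho-1/2)}.$$
Multiplying these bounds yields
$$\Pr[\text{good event},\ \tau(P)\ge T]\le t_0^\rho\,T^{-(1-2\varepsilon)\lambda}.$$
Choose $T$ so that the right side equals $t_0^{-1}e^{-(1+\varepsilon)\operatorname{wt}(P)}$. The sum over all plans is at most $t_0^{-1}\prod_{u\ge1}(1+2u^{-1-\varepsilon})^d=o(1)$. ∎

Now let $P$ be successful. We first show that $\tau(P)>n$. Otherwise, let $t<n$ be the last time with $X_t\notin J$. Then $|\varphi(X_{t+1})|=2\Gamma-o(1)$, and Lemma 2(a) gives $|\varphi(X_n)|>\Gamma$, a contradiction.

Let the arcs of $P$ lie at voters $u_1\le\dots\le u_k$, and let $P_j$ consist of the first $j$ of them. Suppose that $T=\tau(P_j)\le\sqrt n$. Then $j<k$. Put $s=u_{j+1}-1$. The plans $P$ and $P_j$ agree up to voter $s$, so $s<T$.

By (4), $X_T(P)=z+o(1)$, whereas $X_T(P_j)\notin J$. If $s\ge t_0$, Lemma 2(b) therefore gives $cT\le D_T\lesssim(T/s)^\rho$, that is, $s^\rho\lesssim T^\lambda$. Combining this with Claim 1,
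$$\operatorname{wt}(P_{j+1})\le\Big(1+\frac{1+O(\varepsilon)}\rho\Big)\operatorname{wt}(P_j)+O(\ln t_0).$$
This inequality also holds if $s<t_0$.

At the first $j$ with $\tau(P_j)>\sqrt n$, Claim 1 gives $\operatorname{wt}(P_j)=\Omega(\ln n)$. Since $\ln t_0=O(\ln\ln n)$,
$$k\ge j\ge\frac{\ln\ln n-O(\ln\ln\ln n)}{\ln(1+(1+O(\varepsilon))/\rho)}.$$
As $\varepsilon$ is arbitrary, the theorem follows. ∎

## 5 Algorithmic Results

By unanimity, a plan can assign any ballot to a passive voter using $d$ arcs. We first use this to overwrite an initial segment of the electorate.

### 5.1 Bounded and Sublinear Budgets

**Theorem 3.** *Let $\mu$ have full support.*

1. *If $U\cap\mathcal A\ne\emptyset$, then w.h.p. $\mathrm{OPT}=O(n^{1-c})$.*
2. *If $U$ contains an asymptotically stable fixed point of the flow, then $\mathrm{OPT}$ is bounded.*

*Proof.* If $y'\in\Delta$ satisfies $y'\ge p\mu$ coordinatewise, we can overwrite the passive voters up to $t$ so that $\|X_t-y'\|=O(\varepsilon+1/t)$. By Hoeffding's inequality, this fails with probability at most $Ce^{-c\varepsilon^2t}$.

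(1) Take $y\in U\cap\mathcal A$ and $t=\lceil n^{1-c}\rceil$. Since $\dot x\ge p\mu-x$, every point of $\Phi_a(\Delta)$ is at least $(1-e^{-a})p\mu$. Compactness therefore gives $y'\ge p\mu$ with $\Phi_{\ln(n/t)}(y')=y$. Overwrite as above with $\varepsilon=t^{-1/3}$. For small $c$, Lemma 1 gives $X_n=y+o(1)$ w.h.p.

(2) Call a compact set $K\subseteq\Delta$ a *trap* if, for some $a>0$, the set $\Phi_a(K)$ lies in the interior of $K$ relative to $\Delta$, and $\Phi_r(K)\subset U$ for $0\le r\le a$.

Suppose that $X_t\in K$ and that the plan has no later arcs. Apply Lemma 1 on successive intervals whose endpoints have ratio about $e^a$. With probability $1-Ce^{-ct}$, all later profiles lie in $U$.

A small closed ball around the stable point $y$ is a trap, and $y=G(y)\ge p\mu$. Hence $dt$ arcs suffice with probability $1-Ce^{-ct}-o(1)$. ∎

The next theorem makes no assumption on $\mu$.

**Theorem 4.** *Add one active voter with ballot $\{c^\star\}$, to whom nobody delegates. For every $\mu$, the cost of making $c^\star$ the unique approval winner is bounded in each of the following cases.*

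1. *$\mathcal R$ is approval or GreedyMRC, $d\ge2$, and $p<1/(12d^3)$.*
2. *$\mathcal R$ is approval, and either $d=3$ and $p<1/9$, or $p<1/2$ and $d$ is large enough in terms of $p$.*
3. *There are two candidates and each ballot names one of them. The function $\mathcal R$ is monotone and neutral, and with positive probability it is not a dictatorship. The turnout is below a positive threshold depending on the law of $\mathcal R$.*

*Proof.* Let $u$ be the fraction of ballots different from $\{c^\star\}$, and let $v$ be the fraction that omit $c^\star$. Point all arcs of the first $t$ voters at the extra voter. At time $t$, both $u$ and $v$ are at most the fraction of active voters. It suffices to find a trap inside $\{u<1/2\}$ that contains $\{u\le p+\varepsilon\}$ for some $\varepsilon>0$.

(1) If all delegates approve $c^\star$ and one approves nobody else, the output is $\{c^\star\}$. If the output omits $c^\star$, then one delegate omits $c^\star$ and a second differs from $\{c^\star\}$. Therefore
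$$\dot u\le p+dv+u^2-u,\qquad\dot v\le p+d^2uv-v.$$
On $K=\{u\le6dp,\ v\le2p\}$, each right side is negative when its constraint is tight. Hence $K$ is a suitable trap.

(2) If more than half of the delegates hold $\{c^\star\}$, the output is $\{c^\star\}$. So $\{u\le u_0\}$ is a suitable trap whenever
$$p+(1-p)\Pr[\mathrm{Bin}(d,u_0)\ge d/2]<u_0<1/2.$$
For $d=3$ take $u_0=1/4$. For large $d$ take any fixed $u_0\in(p,1/2)$.

(3) Let $g(u)$ be the probability that $\mathcal R$ outputs the rival. If one delegate can impose the rival against all others, monotonicity and neutrality make her a dictator. Thus $g'(0)=\Pr[\mathcal R\text{ is a dictatorship}]<1$. Choose $u_0\in(0,1/2)$ with $g(u_0)<u_0$. Then $\{u\le u_0\}$ is a suitable trap for $p<u_0-g(u_0)$. ∎

Copying a random delegate gives the same map $G$ as single delegation, so Corollary 1 applies to it. Among monotone neutral rules for two candidates, these are therefore the only ones that protect the favorite at every turnout.

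### 5.2 A Doubly Logarithmic Budget

We now match Theorem 2.

**Theorem 5.** *In the binary setting, if $\overline U\subset(z_-,z_+)$, then w.h.p. $\mathrm{OPT}\le(\kappa+o(1))\ln\ln n$. A polynomial-time algorithm finds a solution of this size w.h.p.*

We keep the notation of Section 4, now with $t_0=\lceil\sqrt{\ln\ln n}\rceil$. Fix $0<\eta<1/100$.

For $s\ge t_0$ and $s^\eta\le D\le s^{1-\eta}$, define a reference disagreement rate and a noise scale by
$$\bar\delta(s)=D/s,\qquad\frac{d\ln\bar\delta}{d\ln t}=\gamma(\bar\delta)-1,\qquad\ell(t)=t^{-\rho}\sqrt{t\bar\delta(t)}.$$
The function $\bar\delta$ increases to the first zero of $\gamma-1$, which lies below $2z(1-z)$. Since $\gamma(\delta)=\rho-O(\delta)$,
$$t\bar\delta(t)=\Theta\big(\min\{t,\,D(t/s)^\rho\}\big),\qquad-\rho\le\frac{d\ln\ell}{d\ln t}\le-\frac\rho2.\tag{5}$$

**Lemma 4.** *Let $P,P'$ be admissible plans with $\tau(P),\tau(P')>s$ and no arcs after $s$. On the good event, the following hold for $s\le t\le s^{O(1)}$.*

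*(a) If $D_s=O(D)$ and $|Z_\infty(P)|=O(Ds^{-\rho})$, then for $t\le u\le\infty$,*
$$\big|(Z_u-Z_t)(P)-(Z_u-Z_t)(P')\big|\lesssim\ell(t).$$

*(b) If $D_s=D(1+O(s^{-\eta}))$ and $\beta_v\le s^{-\eta/3}$ on $[s,t]$, then $\delta_t=\bar\delta(t)(1+O(s^{-\eta/4}))$.*

*Proof.* (a) Define $T$ by $T^\lambda=s^\rho/D$, and let $T'=\min(\lceil T\rceil,\tau(P),\tau(P'))$. By Lemma 2, both $|X_{T'}-z|$ and $|X'_{T'}-z|$ are $\tilde O((T'/T)^\lambda)+o(1)$. If $T'<\lceil T\rceil$, one of the two processes has left $J$. Hence $T\lesssim T'$ in all cases.

Before $T'$, Lemma 2(b) shows that $\xi_v(P)-\xi_v(P')$ has conditional variance $O(v^{-2\rho}\delta_v)\lesssim Ds^{-\rho}v^{-\rho-1}$. The sum over $t\le v<T'$ is $\tilde O(\ell(t)^2)$, so (1) and (2) handle this interval. After $\max(t,T')$, Lemma 2(a) bounds the movement of each process by $\tilde O(\max(t,T)^{1/2-\rho})=\tilde O(\ell(t))$.

(b) Let $I_v$ indicate a disagreement at voter $v+1$. The increment of $\ln D_v$ is $I_v/D_v+O(I_v/D_v^2)$. The error terms sum to $O(1/D)$, and the martingale part is $\tilde O(D^{-1/2})$ by (2). Using (3),
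$$\ln\delta_t=\ln(D/s)+\sum_{v=s}^{t-1}\frac{\gamma(\delta_v)-1}v+O(s^{-\eta/4}).$$
The function $\bar\delta$ satisfies the same equation.

While $\ln(\delta_v/\bar\delta(v))$ is small, both rates lie where $\gamma$ is nonincreasing. The difference of the summands then cannot have the same strict sign as this logarithm. Summing from its last sign change, or from $s$, bounds it by $O(s^{-\eta/4})$. By induction it remains small. ∎

An *$(s,D,M)$-cloud*, where $s^\eta\le M\le s$, is a family of admissible plans that is determined by $\mathcal F_s$ and has three properties.

- Its plans have $\tau>s$ and no arcs after $s$.
- Any two of them disagree on $D(1+O(s^{-\eta}))$ of the first $s$ ballots.
- For some integer $N$, their counts $sX_s$ are exactly the integers within $D^{2/3}$ of $N$, each taken $M$ times.

A plan with count $N$ is *central*. The next lemma is the main step. It says that the later voters spread a cloud evenly, down to about $1/M$ of the effect of one ballot.

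**Lemma 5.** *Fix an $(s,D,M)$-cloud. On the good event and a further overwhelming event, the following holds. If $P_0$ is central, $|w|=O(Ds^{-\rho})$, and $|w-Z_\infty(P_0)|\le D^{3/5}s^{-\rho}$, then some plan $P$ of the cloud satisfies*
$$|Z_\infty(P)-w|\le s^{-\rho+2\eta}/M+s^{-1/4}|w|.$$

*Proof.* Put $\theta=\eta/(50\rho)$, $s_j=\lceil s^{1+j\theta}\rceil$, and $\ell_j=\ell(s_j)$. Let $a_j=w-Z_\infty(P_0)+Z_{s_j}(P_0)$. By Lemma 4(a), there is $\Lambda=(\ln s)^C$ such that every plan of the cloud satisfies
$$\big|(Z_\infty(P)-w)-(Z_{s_j}(P)-a_j)\big|\le\Lambda\ell_j,\tag{6}$$
$$\big|(Z_{s_{j+1}}-Z_{s_j})(P)-(a_{j+1}-a_j)\big|\le\Lambda\ell_j.\tag{7}$$

A *$j$-cell* is an interval $[k\ell_j,(k+1)\ell_j)$ with $k\in\mathbb Z$. It *holds* the plans whose value $Z_{s_j}$ lies in it. We maintain the following invariant for constants $c_j>0$:

> Every $j$-cell within distance $\Lambda^2\ell_j$ of $a_j$ holds at least $c_jMs^\rho\ell_j$ plans.

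For $j=0$, we have $\ell_0=\sqrt D\,s^{-\rho}$. The values of $Z_s$ have spacing $\Theta(s^{-\rho})$ and multiplicity $M$, and they extend $\Omega(D^{2/3}s^{-\rho})$ on both sides of $Z_s(P_0)$. So the invariant holds.

**Stopping.** Stop at the first $j$ for which
$$Ms^\rho\ell_j<s^\eta\qquad\text{or}\qquad|w|s_{j+1}^\lambda>s^{-\eta/2}.$$
By (5), this $j$ is bounded by a constant. By (6), a plan held by the cell of $a_j$ has $|Z_\infty-w|\le2\Lambda\ell_j$. In the first case this is at most $s^{-\rho+2\eta}/M$. In the second case it is at most $s^{-1/4}|w|$, because $\ell_j\le s_j^{-\lambda-1/2}$. It remains to pass from $j$ to $j+1$ when neither condition holds.

**Nearby plans have equidistant noises.** Consider a plan held by a cell covered by the invariant. By (6), $s_{j+1}^\lambda|Z_\infty|=O(s^{-\eta/2})$. Hence $\tau>s_{j+1}$, and Lemma 2(a) gives $|X_u-z|=O(s^{-\eta/2})$ on $[s,s_{j+1}]$. So Lemma 4(b) applies to any two distinct such plans. We also have
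$$\xi_u(P)-\xi_u(P')=u^{-\rho}\big[\varphi'(X_u)(b_{u+1}-b'_{u+1})+O(|X_u-X'_u|)\big].$$
Together with (3), this gives
$$\operatorname{Var}\big(\xi_u(P)-\xi_u(P')\mid\mathcal F_u\big)=V_u(1+O(s^{-\eta/4})),\qquad V_u=u^{-2\rho}h(\bar\delta(u)).\tag{8}$$

**Removing the common noise.** Let $Q_0$ be the cell of $a_j$, and let $\bar\xi_u$ be the average of $\xi_u$ over its $\Omega(s^\eta)$ plans. For any four random variables,
$$2\operatorname{Cov}(A-E,A'-E')=\operatorname{Var}(A-E')+\operatorname{Var}(A'-E)-\operatorname{Var}(A-A')-\operatorname{Var}(E-E').$$
Average this over the increments $E,E'$ of the plans in $Q_0$, and use (8). The increments $\xi_u(P)-\bar\xi_u$ then have conditional covariances
$$\tfrac12V_u\big(\mathbf 1[P=P']+O(s^{-\eta/4})\big).$$

Put $\sigma^2=\frac12\sum_{s_j\le u<s_{j+1}}V_u$, which is $\Theta(\ell_j^2)$ by (5). Let $Q$ be a cell covered by the invariant, and let $x\in Q$ be a multiple of $\ell_{j+1}/8$. For the plans held by $Q$, define
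$$Y^P_u=\frac1\sigma\Big(Z_{s_j}(P)-x+\sum_{s_j\le v<u}(\xi_v(P)-\bar\xi_v)\Big).$$
These martingales start at $O(1)$ and have increments $O(D^{-1/2})$. Lemma 3 therefore applies with $\zeta=s^{-\eta/5}$.

Put $r=\ell_{j+1}/(4\sigma)$, which is $\Omega(s^{-\eta/50})$ by (5). Choose a smooth $\psi$ with $\mathbf 1_{[-r/2,r/2]}\le\psi\le\mathbf 1_{[-r,r]}$. The Gaussian term in Lemma 3 is $\Omega(r)$, and the error is $\tilde O(r^{-3}s^{-\eta/10})=o(r)$. Hence an $\Omega(r)$ fraction of the plans held by $Q$ satisfy
$$\Big|Z_{s_{j+1}}(P)-x-\sum_{s_j\le v<s_{j+1}}\bar\xi_v\Big|\le\frac{\ell_{j+1}}4+O(s_j^{-\rho})\le\frac{\ell_{j+1}}3.\tag{9}$$

The relevant choice of $(Q_0,Q,x)$ depends on the future. We therefore apply the stopped version of Lemma 3 in advance to all pairs of occupied cells and all grid points in them. These polynomially many choices are determined by $\mathcal F_{s_j}$. The resulting overwhelming event is the one in the statement, and it does not depend on $w$ or $P_0$.

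**Restoring the invariant.** Let $Q'$ be a $(j+1)$-cell within $\Lambda^2\ell_{j+1}$ of $a_{j+1}$. Choose a grid point $x$ such that $x+\sum_v\bar\xi_v$ is within $\ell_{j+1}/8$ of the midpoint of $Q'$.

Averaging (7) over $Q_0$ gives $\sum_v\bar\xi_v=a_{j+1}-a_j+O(\Lambda\ell_j)$. Thus $|x-a_j|=O(\Lambda\ell_j)$, and the invariant covers the cell of $x$. By (9), $Q'$ holds $\Omega(rMs^\rho\ell_j)=\Omega(Ms^\rho\ell_{j+1})$ plans. ∎

Below we use only one starting cloud and two clouds for each scale $s$ and each admissible plan on the first $s$ voters. We may therefore include the overwhelming events associated with them in the good event. The next lemma builds a cloud from single redirections.

**Lemma 6.** *On the good event, let $P$ be admissible, and put $e=|Z_\infty(P)-w|$ and $s=\lfloor e^{-1/\rho}\rfloor$. Suppose that $e>0$, $|w|=O(e)$, and $s\ge t_0$. Suppose also that $P$ has at most $\ln s-1$ added arcs, none of them after $s$. Then adding one arc at a voter in $(s,2s]$ gives a plan $P'$ with*
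$$|Z_\infty(P')-w|\le s^{-\rho-1+23\eta}+s^{-1/4}|w|.$$

*Proof.* Assume that $Z_\infty(P)>w$; the other case exchanges zeros and ones. Put
$$\nu=\lceil s^{4\eta}\rceil,\qquad s'=\lceil s\nu^{1/\rho}\rceil,\qquad L=\lfloor s/\nu^4\rfloor.$$
Since $|Z_\infty(P)|=O(s^{-\rho})$, we have $\tau(P)>s'$, and Lemma 2(a) gives $|X_t-z|\le s^{-1/3}$ on $[s,s']$. We carry out the following construction for fixed $P$ and $s$, stopping it if this inequality fails.

**Choosing trial arcs.** Each voter in $(s,s+L]$ has conditional probability $\Omega(1)$ of holding ballot $1$ and having an arc whose relabeling changes her ballot to $0$. Overwhelmingly, there are $\Omega(L)$ such voters, and only $O(L^2/s)=o(L)$ arcs have both ends in this window.

Keep the suitable voters who receive no arc from the window. Each gives a *trial*, namely $P$ with one more arc. The *damage set* of a trial consists of the voters whose ballots differ from those under $P$. By monotonicity, all these ballots change from $1$ to $0$. At time $s+L$, there are $\Omega(L)$ trials, and their damage sets are distinct singletons.

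**Growing the damage sets.** Discard a trial if its damage set exceeds size $2\nu$. If a new voter joins several surviving damage sets, discard all of those trials. The surviving sets thus stay disjoint.

By (3), voter $t+1$ joins a surviving set of size $i$ with probability $(\rho i/t)(1+O(s^{-1/3}))$. To join another set as well, she needs a delegate in each. This has probability $O(L\nu^2/t^2)$.

Fix $1\le k\le2\nu$, and define
$$f(t,i)=\binom{k-1}{i-1}r^i(1-r)^{k-i},\qquad r=(t/s')^\rho,$$
with $f(t,i)=0$ for $i>k$. This is a transition probability of the Yule process, and
$$\partial_tf(t,i)=-\frac{\rho i}t\big(f(t,i+1)-f(t,i)\big).$$
In particular, $\partial_tf=O(\nu/t)$ and $\partial_t^2f=O(\nu^2/t^2)$.

Let $F_t$ be the sum of $f(t,i)$ over the surviving trials, where $i$ is the size of the damage set. Then $F_{s+L}=\Omega(L/\nu)$, and $F_{s'}$ counts the surviving sets of size $k$. The drift of $F_t$ per trial and step is $O(\nu s^{-1/3}/t+L\nu^2/t^2)$. The total drift is therefore
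$$O\big(L(\nu s^{-1/3}\ln s+L\nu^2/s)\big)=o(L/\nu).$$
Each new voter affects at most $d$ surviving trials, and she affects any with probability $O(L\nu/t)$. By (2), the martingale part of $F_t$ is $\tilde O(\sqrt{L\nu})=o(L/\nu)$.

So every size $k\le2\nu$ occurs $\Omega(L/\nu)$ times. Take equally many trials of each size within $(2\nu)^{2/3}$ of $\nu$. By disjointness, they form an $(s',2\nu,M)$-cloud with $M=\Omega(s^{1-20\eta})$.

**Selecting the arc.** A central plan $P_0$ has damage $\nu$. Note that $\nu s'^{-\rho}=e(1+O(1/s))$. Lemma 4(a) at scale $s'$ gives
$$Z_\infty(P_0)=Z_\infty(P)-\nu s'^{-\rho}+\tilde O(\sqrt\nu\,s'^{-\rho})=w+\tilde O(\sqrt\nu\,s'^{-\rho}).$$
Lemma 5 now gives the required plan. ∎

*Proof of Theorem 5.* Choose $y\in U\setminus\{z\}$ and put $w=n^{-\lambda}\varphi(y)$. For a small constant $\varepsilon_0>0$, it suffices to find an admissible plan with
$$|Z_\infty(P)-w|\le\varepsilon_0|w|.\tag{10}$$
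Indeed, (10) implies $|Z_\infty(P)|<2\Gamma n^{-\lambda}$, so $\tau(P)>n$. Lemma 2(a) then gives $|\varphi(X_n)-\varphi(y)|\le\varepsilon_0|\varphi(y)|+o(1)$, and hence $X_n\in U$.

**Initialization.** Put $s=t_0$, $D=s^{0.9}$, and $M=\lceil s^{0.1}\rceil$. The point $z=G(z)$ lies strictly between $p\mu(1)$ and $p\mu(1)+1-p$. So w.h.p. we can overwrite the passive voters up to $s$ to obtain exactly $\lfloor zs\rfloor$ ones, with $\Omega(s)$ passive voters holding each ballot.

For each integer $|k|\le D^{2/3}$, make $M$ independent modifications of this assignment. Each switches $\lfloor D/4\rfloor$ random passive ones and $\lfloor D/4\rfloor+k$ random passive zeros. By hypergeometric tail bounds, with positive probability any two switched sets meet in $O(s^{0.8})$ voters. Fix such an outcome as a function of $\mathcal F_s$. It is an $(s,D,M)$-cloud, and we take its members as the initial plans.

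By Lemma 2(a), a central plan has $|Z_\infty|\lesssim s^{1/2-\rho}$. Since $|w|=O(n^{-\lambda})$ is negligible at this scale, Lemma 5 gives an initial plan with $|Z_\infty-w|\le t_0^{-\rho-1/20}$. It uses at most $dt_0=o(\ln\ln n)$ arcs.

**Iteration.** While (10) fails, we have $|w|<e/\varepsilon_0$, and we apply Lemma 6. After each application, either (10) holds or the scale rises from $s$ to at least $s^{1+(1-24\eta)/\rho}$. This growth preserves the conditions on the number and position of the arcs.

Every scale used is at most $(\varepsilon_0|w|)^{-1/\rho}=O(n^{\lambda/\rho})$, so all arcs lie among the first $n$ voters. The number of applications is at most
$$1+\frac{\ln\ln n}{\ln(1+(1-24\eta)/\rho)}.$$
Since $\eta$ is arbitrary, the bound on $\mathrm{OPT}$ follows.

**Running time.** The logarithms of the scales grow by a factor of at least $1+1/(2\rho)$. So the final plan has weight at most $C\ln n$, with $C$ independent of $\eta$. The number of plans of at most this weight is bounded by
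$$n^{2C}\sum_P\exp(-2\operatorname{wt}(P))=n^{2C}\prod_{u\ge1}(1+2u^{-2})^d=O(n^{2C}).$$
This family is closed under deleting arcs, so depth-first search lists it in polynomial time. The algorithm returns its smallest member whose profile lies in a fixed rational interval around $y$ inside $U$. ∎

### 5.3 Several Candidates

Let $B=\{0,1\}^m$, and suppose that $\mathcal R$ applies a monotone Boolean function to each coordinate separately. If $\mu$ has full support, each coordinate $i$ is a binary instance with its own map $G_i$. We take the target to be an open set $U\subseteq[0,1]^m$ of score vectors.

Let $\mathcal S$ be the set of vectors whose $i$-th coordinate is a fixed point of $G_i$ with $G_i'<1$, for every $i$. Let $\mathcal K$ be the smallest box containing $\mathcal S$.

**Theorem 6.** *In this setting, suppose that $\mu$ has full support and that no $G_i$ has a fixed point with derivative $1$.*

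1. *If $U\cap\mathcal S\ne\emptyset$, then $\mathrm{OPT}$ is bounded.*
2. *If $\overline U\cap\mathcal S=\emptyset$ and $U\cap\mathcal K\ne\emptyset$, then w.h.p. $\mathrm{OPT}=\Theta(\log\log n)$.*
3. *If $\overline U\cap\mathcal K=\emptyset$, then w.h.p. $\mathrm{OPT}=\Omega(n)$.*

*Proof.* In each coordinate, stable and unstable fixed points alternate. The extreme ones are stable, and the attractor is the interval between them.

A plan restricts to a binary plan in each coordinate. Conversely, binary plans can be combined on the union of their arcs. If the $i$-th plan does not use an arc, the $i$-th bit of its label is the bit that the delegate holds under that plan.

For the upper bounds, choose a point of $U\cap\mathcal S$ or $U\cap\mathcal K$ and a small box around it inside $U$. Apply Theorem 3(2) or Theorem 5 in each coordinate.

For the lower bounds, cover $\overline U$ by finitely many sets $\{x:x_i\in I\}$, where $I$ is a relatively open interval. In case 3, each $\overline I$ can be chosen outside the attractor of its coordinate. In case 2, it can be chosen either outside that attractor or strictly between consecutive stable fixed points. Apply Theorems 1 and 2 to these intervals. ∎

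We return to Example 1. Its ballots have two coordinates: the choice of rival and the approval of $c^\star$. For a coordinate with approval probability $q$, writing $x=\frac12+y$,
$$G(x)-x=\tfrac15\big(q-\tfrac12+y-8y^3\big).$$
The rivals' coordinate has $z=\frac12$, $\rho=\frac65$, and $z_\pm=\frac12\pm\frac1{\sqrt8}$. Let $x^\star$ be the largest fixed point for $c^\star$.

- If $q<q_0$, then $x^\star<\frac12$, while some rival always scores at least $\frac12$. Theorem 1 applies.
- If $q>\frac12$, then $x^\star$ is stable and exceeds $z_+$. Theorem 3(2) applies in both coordinates.
- If $q_0<q<\frac12$, then $x^\star$ is stable and lies in $(\frac12,z_+)$. By Theorem 1, a sublinear budget gives $c^\star$ a score of at most $x^\star+o(1)$. To win, both rivals must be kept below that score, so Theorem 2 gives the lower bound. Theorems 3(2) and 5 give the matching upper bound.

## 6 Outlook

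Unraveling functions that are all NP-hard to control can require very different numbers of redirections on random instances. Our results are asymptotic, and they assume uniform attachment and a fully informed controller. Four questions remain.

1. Does the doubly logarithmic law extend to unstable fixed points of functions that couple the candidates, such as approval and GreedyMRC?
2. What is the sharp constant when several coordinates must be balanced at once, so that one arc can serve all of them?
3. How does the cost change under preferential attachment, or when redirections must follow a social graph?
4. Our attack uses the delegations of later voters to select early arcs. How much protection comes from keeping delegations secret?
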